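\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{RPLSS: The exact convergence law under row sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized projected linear systems solver (RPLSS) samples a fraction $l$ of the residual entries in each iteration and orthogonalizes against all earlier updates. For $l=1$ it is a conjugate gradient (CG) method. For $l<1$ its search space is not a Krylov space of the given matrix, and the published one-step bounds are far from its observed speed. We prove that it is still a CG method, in two senses. First, with high probability its iterates coincide exactly with those of CG with one fixed preconditioner, whose condition number does not depend on the matrix or the dimension. This holds for every consistent system under residual-weighted sampling, and under uniform sampling while the residuals remain spread out. Second, as the dimension grows, the error of RPLSS converges to the error of CG on an explicit deformation of the spectrum. For uniform sampling this requires a homogeneity condition, which every spectrum admits and which random mixing of the rows enforces. The result gives the whole error curve and the exact convergence factor. For Gaussian matrices both have closed forms.
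\end{abstract}

\section{Introduction}
Let a consistent linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
be given, with $A\in\R^{m\times n}$ large and of arbitrary rank. Krylov solvers touch all of $A$ in every iteration, and their error is governed by polynomial approximation on the spectrum. Randomized row-action solvers \cite{SV,GR} touch only some rows, and their error is usually estimated one step at a time. The RPLSS method of Xiao, Li and Needell \cite{XLN} is designed to combine the advantages of the two classes. In this paper we show that the polynomial theory survives row sampling, and we identify the spectrum on which it takes place.

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean or spectral, $\langle x,y\rangle_N=x^TNy$, and $\preceq$ is the Loewner order. We write $C=A^TA$ and $M=AA^T$. The ratio of the extreme nonzero eigenvalues of a positive semidefinite matrix $H$ is $\kappa(H)$, and $\kappa=\kappa(C)$. The solution of \eqref{sys} nearest to $x_0$ is $x_\star$, and $e_k=x_\star-x_k$, $r_k=Ae_k$. The set of real polynomials $p$ with $\deg p\le k$ and $p(0)=1$ is $\mathcal P_k$. The spectral measure $\nu$ of a vector $e$ for a symmetric matrix $B$ is defined by $\int f\,d\nu=e^Tf(B)e$. For a sampling fraction $l$ we put
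\[
\sigma^2=\frac{1-l}{l},\qquad \gamma(l)=\frac{1+\sqrt{1-l}}{1-\sqrt{1-l}}\le\frac4l .
\]
Arithmetic is exact throughout.

\subsection{Sketch-and-project and flexible Krylov methods}
A sketch-and-project step \cite{GR} projects the iterate onto the solutions of $S_k^TAx=S_k^Tb$. Brust and Saunders \cite{BS} let $S_k$ grow by one column per step. When the new column is $r_{k-1}$, their method is Craig's form of CG. More generally, appending $Hr_{k-1}$ for a fixed symmetric positive definite (SPD) matrix $H$ gives Craig's method for $H^{1/2}Ax=H^{1/2}b$. We denote its iterates by $x_k^H$. They satisfy
\begin{equation}\label{cg}
\|x_\star-x_k^H\|=\min_{p\in\mathcal P_k}\|p(A^THA)e_0\| .
\end{equation}

RPLSS appends a randomly masked residual. The contraction factor stated in \cite{XLN} is $1-l/(\kappa^2\sin^2\theta_k)$, where the angle $\theta_k$ depends on the run. A priori this gives only $1-l/\kappa^2$. Related methods in \cite{SQHX,ZCHX} also come with one-step bounds. Randomized solvers with explicit momentum attain accelerated rates \cite{LS} and can exploit large outlying singular values \cite{DNRY}, but these results concern other algorithms and give no analogue of \eqref{cg}.

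One may also regard RPLSS as flexible CG in which the mask is a variable preconditioner. Golub and Ye \cite{GY} and Notay \cite{No} compare flexible CG with CG for a fixed preconditioner when the variation is small. A mask is singular, and its variation is not small. Knyazev and Lashuk \cite{KL} showed that even well-conditioned variable preconditioners can reduce the fully orthogonalized method to steepest descent. Any positive result must therefore use more than the quality of each individual step.

Two earlier lines of work serve as models for ours. Greenbaum \cite{Gr} explained finite-precision CG as exact CG for a matrix whose eigenvalues lie near the original ones. Deift, Paquette and Trogdon \cite{DT,PT} found deterministic error curves for CG without sampling on large random matrices. Such curves are also known for mini-batch momentum with fixed parameters \cite{LCPP}, where the iteration is linear. In RPLSS the coefficients depend nonlinearly on the whole history.

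\subsection{Our contributions}
We study the uniform sampling rule of \cite{XLN} and two residual-weighted rules that select at most as many rows on average.

$\bullet$ With high probability, a run of RPLSS is exactly a run of CG with a fixed preconditioner $H$ (Theorem~\ref{thmA}). For a number of steps proportional to $m$, the condition number of $H$ is essentially at most $\gamma(l)^2$, and this constant is sharp. For the whole run it is bounded independently of $A$ and $m$. The weighted rules need no assumption on the system. Uniform sampling needs residuals that are spread out, and this condition cannot be dropped.

$\bullet$ Every polynomial bound for CG then applies to RPLSS, after each eigenvalue is moved by a bounded factor (Corollary~\ref{cor}). For example, two clusters of bounded relative width cost $O(\log\kappa)$ iterations at fixed $l$ and accuracy, however many eigenvalues they contain.

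$\bullet$ As $m\to\infty$, the error of RPLSS converges to the error of CG for an explicit measure $\tilde\nu$ (Theorem~\ref{thmB}). This is an equality, so it gives lower as well as upper bounds for each spectrum. It determines the exact convergence factor.

$\bullet$ For Gaussian matrices we obtain the error curve in closed form (Example~\ref{ex1}). Sampling always reduces the number of rows read per digit on tall systems, and always increases it on wide ones.

Section~\ref{sec2} constructs the preconditioner, and Section~\ref{sec3} derives the limit law. Section~\ref{sec4} evaluates the law and compares it with the experiments of \cite{XLN}. Section~\ref{sec5} concludes.

\section{RPLSS with a fixed preconditioner}\label{sec2}
Fix $0<l<1$ and let $V_k=\operatorname{span}\{A^Ts_1,\dots,A^Ts_k\}$, with $V_0=\{0\}$.

\begin{algorithm}[h]
\caption{RPLSS \cite{XLN}}\label{alg}
\begin{algorithmic}[1]
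\REQUIRE $A$, $b$, $x_0$, $l$
\FOR{$k=1,2,\dots$, while $r_{k-1}\ne0$}
\STATE Draw a sketch vector $s_k$ from $u_k=r_{k-1}/\|r_{k-1}\|$ by one of the rules below.
\STATE Let $y_k$ be the component of $A^Ts_k$ orthogonal to $V_{k-1}$.
\STATE Set $x_k=x_{k-1}+(s_k^Tr_{k-1}/\|y_k\|^2)\,y_k$, or $x_k=x_{k-1}$ if $y_k=0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To describe the rules, write $u=u_k$ and $s=s_k$, and let $i$ index their entries. The entries of $s$ in unselected rows are zero.
\begin{itemize}
\item[(U)] \emph{Uniform.} Select a uniformly random set of $lm$ rows, where $lm$ is an integer, and put $s_i=u_i/l$ on it. This is RPLSS-GK of \cite{XLN}. Only the direction of $s$ matters, so only the selected rows are read.
\item[(W)] \emph{Weighted.} Select row $i$ independently with probability $\pi_i=\min\{1,\ l^2+l(1-l)mu_i^2\}$, and then put $s_i=u_i/\pi_i$. This is an unbiased sparsification in the spirit of \cite{WWLZ}.
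\item[(D)] \emph{Dithered.} Select as in (W), but put $s_i=u_i/\pi_i\pm t_i$ with independent fair signs, where $\pi_it_i^2=\sigma^2/m-u_i^2(1/\pi_i-1)$.
\end{itemize}
We have $\sum_i\pi_i\le lm$. The line $l^2+l(1-l)x$ is tangent at $x=1$ to the concave function $x/(x+\sigma^2)$. Hence $u_i^2(1/\pi_i-1)\le\sigma^2/m$, and $t_i$ is real. Under each rule the noise $\xi_k=s_k-u_k$ has conditional mean zero. Its entries have variance at most $\sigma^2/m$ under (W) and exactly $\sigma^2/m$ under (D).

The error $e_k$ is the component of $e_0$ orthogonal to $V_k$. Therefore
\begin{equation}\label{gal}
u_k^Ts_j=0\qquad(j<k).
\end{equation}

\begin{remark}
The least-squares solver RPLSS-GCD of \cite{XLN} is Algorithm~\ref{alg} for the consistent system $A^Ty=A^Tb$, with $y_k=Ax_k$. Our results apply to it unchanged. Rules (W) and (D) need the whole residual, as greedy Kaczmarz \cite{BW} does. For an SPD system $Mv=b$, take $A=M^{1/2}$ and $x=M^{1/2}v$. The iterate $v_k$ and the whole residual can then be updated from $Ms_k$, which reads only the selected columns of $M$.
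\end{remark}

Call a unit vector $u\in\R^m$ \emph{$\chi$-flat} if $m\|u\|_\infty^2\le\chi$. Under (U), fix $\chi\ge1$ and let $k_\star$ be the number of steps performed before the algorithm terminates or meets a $u_k$ that is not $\chi$-flat. Under (W) and (D), put $\chi=1$ and let $k_\star$ be the total number of steps, with no flatness requirement. In all cases the event $\{k\le k_\star\}$ is determined before $s_k$ is drawn. Put $\Lambda=l^4m/\chi$.

The main theorem of this section rests on one probabilistic lemma and three deterministic ones.

\begin{lemma}\label{noise}
On $\{k\le k_\star\}$ and conditionally on the first $k-1$ steps, for all $v\in\R^m$ and $t>0$,
\begin{equation}\label{subg}
\E\,e^{v^T\xi_k}\le e^{l\|v\|^2/\Lambda},\qquad
\PP\big(\|\xi_k\|^2>\sigma^2+t/l\big)\le e^{-t^2\Lambda/2}.
\end{equation}
Under (W) and (D), every entry of $\xi_k$ has square at most $2/(l^3m)$.
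\end{lemma}
\begin{proof}
Write $\xi=\xi_k$, and consider (W) or (D). Each value that $\xi_i$ takes when row $i$ is selected has probability at least $\pi_i/2\ge l^2/2$. Since $\E\xi_i^2\le1/(lm)$, its square is at most $2/(l^3m)$. If row $i$ is not selected, then $\pi_i<1$, and so $\xi_i^2=u_i^2<2/(lm)$. Hoeffding's lemma and inequality now give \eqref{subg}.

Under (U) the selection indicators $\iota_i$ are negatively associated \cite{JP}. So, for coefficients of one sign, the moment generating function of $\sum_i a_i(\iota_i-l)$ is at most that for independent indicators. Separating the two signs by Cauchy--Schwarz and applying Hoeffding's lemma gives, for arbitrary $a$,
\[
\E\exp\sum_i a_i(\iota_i-l)\le\exp(\|a\|^2/4).
\]
For $v^T\xi$ take $a_i=v_iu_i/l$, so that $\|a\|^2\le\chi\|v\|^2/(l^2m)$. For $\|\xi\|^2-\sigma^2$ take $a_i=(1-2l)u_i^2/l^2$, so that $\|a\|^2\le1/\Lambda$, and use Chernoff's bound.
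\end{proof}

\begin{lemma}[Krein \cite{Kr}]\label{krein}
Let $\mathcal D\subset\R^m$ be a subspace and let $B_0:\mathcal D\to\R^m$ be linear, with $x^TB_0y=y^TB_0x$ for $x,y\in\mathcal D$. Then $B_0$ extends to a symmetric matrix of the same norm.
\end{lemma}

The next lemma extends \cite[Lemma 2.3]{KL} from one vector to many.

\begin{lemma}\label{interp}
Let $U,Z\in\R^{m\times k}$ satisfy $U^TZ=I$ and $\|U+Z\|^2\le4\omega$. Then $HU=Z$ for an SPD matrix $H$ with eigenvalues in $[1/\gamma,\gamma]$, where $\gamma=\gamma(1/\omega)$.
\end{lemma}
\begin{proof}
Let $F_\pm=(Z\pm U)/2$. For every $v$,
\[
\|F_-v\|^2=\|F_+v\|^2-\|v\|^2\le(1-1/\omega)\|F_+v\|^2 .
\]
Also $F_+^TF_-=(Z^TZ-U^TU)/4$ is symmetric. By Lemma~\ref{krein}, there is a symmetric $B$ with $BF_+=F_-$ and $\|B\|\le\sqrt{1-1/\omega}$. Then $Z=(I+B)F_+$ and $U=(I-B)F_+$. Take $H=(I+B)(I-B)^{-1}$.
\end{proof}

\begin{lemma}\label{gram}
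Let $U,S\in\R^{m\times k}$ and $T=U^TS$. Suppose that
\[
S^TS\preceq\omega I,\qquad T+T^T-U^TU\succeq I .
\]
Then $T$ is invertible, and $Z=ST^{-1}$ satisfies $U^TZ=I$ and $\|U+Z\|^2\le4\omega$.
\end{lemma}
\begin{proof}
The matrix $T$ is invertible because $T+T^T\succeq I$. The hypotheses give
\[
TT^T\preceq\omega U^TU\preceq\omega(T+T^T-I).
\]
This says that $\|T-\omega I\|^2\le\omega^2-\omega$, which is invariant under transposition. Hence also $T^TT\preceq\omega(T+T^T-I)$.

Take a unit vector $v$, and put $p=T^Tv$ and $q=T^{-1}v$, so that $p^Tq=1$. Evaluating the two inequalities at $v$ and at $q$, respectively, gives
\[
\|p\|^2\le2\omega v^Tp-\omega,\qquad \omega\|q\|^2\le2\omega v^Tq-1 .
\]
It follows that $\|p+\omega q\|^2\le2\omega\,v^T(p+\omega q)$, and so $\|p+\omega q\|\le2\omega$. Finally,
\[
\|(U+Z)v\|^2=\|Uv\|^2+\|Sq\|^2+2\le(2v^Tp-1)+(2\omega v^Tq-1)+2\le4\omega .\qedhere
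\]
\end{proof}

\begin{theorem}\label{thmA}
Apply Algorithm~\ref{alg} with rule (U), (W) or (D) to any consistent system. Let $0<\varepsilon\le1/2$, and suppose that $K=\lfloor c_0\varepsilon^2l^4m/\chi\rfloor\ge1$, where $c_0=1/24000$.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-K}$, there is an SPD matrix $H$ with eigenvalues in $[1/\gamma,\gamma]$, where $\gamma=\gamma((1-\varepsilon)l)$, such that
\[
x_k=x_k^H\qquad\text{for all }k\le\min(K,k_\star).
\]
\item[(ii)] Let $q=\lceil(m+1)/K\rceil=O(\chi\varepsilon^{-2}l^{-4})$. With probability at least $1-qe^{-K}$, we have $k_\star\le\operatorname{rank}A$, and there is an SPD matrix $H$ with $\kappa(H)\le(2/l)^{O(q)}$ such that $x_k=x_k^H$ for all $k\le k_\star$.
\end{itemize}
The implied constants are absolute. The matrix $H$ depends on the run.
\end{theorem}
\begin{proof}
(i) Let $U_k=[u_1,\dots,u_k]$, $S_k=[s_1,\dots,s_k]$ and $T_k=U_k^TS_k$. By \eqref{gal}, $T_k$ is upper triangular. Let $J_k$ be the indicator of the event that
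\[
k\le k_\star,\qquad \|U_k\|^2\le8/l,\qquad \|[S_{k-1},u_k]\|^2\le8/l .
\]
It is determined before $\xi_k$ is drawn. Let $\Delta$ and $\Delta'$ be the $K\times K$ upper triangular matrices whose $k$th columns are $J_kU_k^T\xi_k$ and $J_k[S_{k-1},u_k]^T\xi_k$, padded with zeros. Denote their leading $k\times k$ blocks by $\Delta_k$ and $\Delta_k'$. If $J_1=\dots=J_k=1$, then comparing entries and using \eqref{gal} gives
\begin{equation}\label{ident}
\begin{aligned}
T_k+T_k^T-U_k^TU_k&=I+\Delta_k+\Delta_k^T,\\
S_k^TS_k&=\operatorname{diag}(1+\|\xi_j\|^2)+\Delta_k'+(\Delta_k')^T .
\end{aligned}
\end{equation}

Fix a unit vector $y\in\R^K$. Then $y^T\Delta y=\sum_kv_k^T\xi_k$, where $v_k$ is determined before $\xi_k$ and $\|v_k\|^2\le8J_ky_k^2/l$. Iterating \eqref{subg} gives $\E e^{ty^T\Delta y}\le e^{8t^2/\Lambda}$. Hence
\[
\PP(|y^T\Delta y|>\varepsilon/12)\le2e^{-\varepsilon^2\Lambda/4608}\le2e^{-5.2K},
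\]
and the same holds for $\Delta'$. The unit sphere has a $1/4$-net of at most $9^K$ points, and the norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. We also apply the second bound in \eqref{subg} with $t=\varepsilon/3$. Outside an event of probability at most $(4\cdot9^K+K)e^{-5.2K}\le e^{-K}$, we obtain
\[
\|\Delta+\Delta^T\|\le\frac\varepsilon3,\qquad \|\Delta'+(\Delta')^T\|\le\frac\varepsilon3,\qquad J_k\|\xi_k\|^2\le\sigma^2+\frac{\varepsilon}{3l}\quad(k\le K).
\]

Assume these bounds. We claim that $J_k=1$ for all $k\le\min(K,k_\star)$. This is clear for $k=1$. If it holds up to $k$, then \eqref{ident} yields
\begin{equation}\label{two}
S_k^TS_k\preceq\frac{1+2\varepsilon/3}{l}I,\qquad T_k+T_k^T-U_k^TU_k\succeq(1-\varepsilon/3)I .
\end{equation}
The first inequality gives $\|S_k\|^2\le4/(3l)$. The second implies $\|U_kv\|\le2\|S_kv\|$ for all $v$, so $\|U_k\|^2\le16/(3l)$. Appending a unit column increases a squared norm by at most one, and the claim follows for $k+1$.

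Thus \eqref{two} holds for $k=\min(K,k_\star)$. After multiplying $U_k$ and $S_k$ by $(1-\varepsilon/3)^{-1/2}$, we may apply Lemmas~\ref{gram} and~\ref{interp} with $\omega=1/((1-\varepsilon)l)$. They give a matrix $H$ with the stated eigenvalues such that $HU_k$ is a positive multiple of $S_kT_k^{-1}$. Since $T_k$ is upper triangular,
\[
\operatorname{span}\{Hr_0,\dots,Hr_{j-1}\}=\operatorname{span}\{s_1,\dots,s_j\}\qquad(j\le k).
\]
By induction on $j$, the two methods have the same search spaces and the same iterates.

(ii) Divide the first $k=\min(k_\star,m+1)$ steps into at most $q$ consecutive blocks of length $K$, the last possibly shorter. The proof of \eqref{two} used only \eqref{gal} and \eqref{subg}. So \eqref{two} holds for the columns of every block with probability at least $1-qe^{-K}$.

On that event, each diagonal block of $T_k$ has symmetric part at least $\frac5{12}I$, so its inverse has norm at most $3$. Each off-diagonal block has norm at most $3/l$. Block back substitution gives $\|T_k^{-1}\|\le3q(1+9/l)^{q-1}$. In particular, $U_k$ has $k$ independent columns in the range of $A$, so $k=k_\star\le\operatorname{rank}A$. Since $\|U_k\|^2$ and $\|S_k\|^2$ are at most $6q/l$, the matrix $Z=S_kT_k^{-1}$ satisfies $\|U_k+Z\|\le(2/l)^{O(q)}$. Apply Lemma~\ref{interp} and conclude as in (i).
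\end{proof}

Rescaling $H$ does not change $x_k^H$. So in part (ii) we may also assume that its eigenvalues lie in $[1/\gamma,\gamma]$, now with $\gamma=\kappa(H)^{1/2}$.

\begin{corollary}\label{cor}
Let $\lambda_i$ be the nonzero eigenvalues of $C$. On either event of Theorem~\ref{thmA}, there are numbers $\tilde\lambda_i\in[\lambda_i/\gamma,\gamma\lambda_i]$ such that, for all $k$ in the stated range,
\[
\|e_k\|\le\min_{p\in\mathcal P_k}\max_i|p(\tilde\lambda_i)|\,\|e_0\| .
\]
If the $\lambda_i$ lie in two intervals with endpoint ratios $\kappa_1$ and $\kappa_2$, the right-hand side is at most $\eta\|e_0\|$, for $0<\eta<1$, after
$O\big(\gamma^2\sqrt{\kappa_1\kappa_2}\,\log(2\gamma\kappa)\log(2/\eta)\big)$ steps.
\end{corollary}
\begin{proof}
We have $\gamma^{-1}C\preceq A^THA\preceq\gamma C$, so the first claim follows from \eqref{cg} and the minimax principle.

For the second we use the classical product of Chebyshev polynomials \cite{Ax}. We may assume that the endpoints of both intervals are eigenvalues. Enlarge the intervals by the factor $\gamma$ at each end. The polynomial for the lower interval, of degree $d_1=\lceil\frac12\gamma\sqrt{\kappa_1}\ln(2/\eta)\rceil$, has modulus at most $\eta$ there and at most $(\gamma^2\kappa)^{d_1}$ on the upper interval. The polynomial for the upper interval, of degree $\lceil\frac12\gamma\sqrt{\kappa_2}(\ln(2/\eta)+d_1\ln(\gamma^2\kappa))\rceil$, has modulus at most $\eta(\gamma^2\kappa)^{-d_1}$ there and at most one on the lower interval.
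\end{proof}

\begin{remark}\label{sharp}
Flatness cannot be omitted under (U). Let $A=I$, $x_0=0$ and $b=(1,t,\dots,t)^T$ with $t>0$. With probability $1-l$ the first row is missed, and then $\cos\angle(x_1,b)\le t\sqrt m$. But $\cos\angle(x_1^H,b)\ge1/\kappa(H)$, and $t$ may be arbitrarily small.

The constant $\gamma(l)$ is optimal. Take $t=1$ in the same example. Then $x_k$ agrees with $b$ on the rows selected so far and vanishes elsewhere. For fixed $k$ and $m\to\infty$, the residuals are $O(1)$-flat and $\|e_k\|/\|e_0\|\to(1-l)^{k/2}$. If $\kappa(H)\le\gamma^2$, then \eqref{cg} bounds this ratio by $2((\gamma-1)/(\gamma+1))^k$. Letting $k$ grow forces $\gamma\ge\gamma(l)$.
\end{remark}

\section{RPLSS with a deformed spectrum}\label{sec3}
Theorem~\ref{thmA} bounds how far sampling moves the spectrum. We now determine its effect exactly. Consider a sequence of consistent systems with $m\to\infty$, fixed $l$, and $\|e_0\|=1$. We use rule (U) or (D) and make the following assumptions.
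\begin{itemize}
\item[(H1)] The nonzero eigenvalues of $C$ lie in a fixed interval $[\lambda_-,\lambda_+]\subset(0,\infty)$. The empirical eigenvalue distribution of $M$ converges weakly to $\mu\ne\delta_0$. The spectral measure of $e_0$ for $C$ converges weakly to $\nu$.
\item[(H2)] For rule (U) only: there is $a\in(0,1/2)$ such that, for each $j\ge0$,
\[
\max_i\Big|(M^j)_{ii}-\int\lambda^j\,d\mu\Big|\to0,\qquad \|M^jr_0\|_\infty=O(m^{-a}).
\]
\end{itemize}
Assumption (H2) does not restrict $\mu$ or $\nu$. By concentration on the sphere, it holds almost surely for any sequence satisfying (H1) after $(A,b)$ is replaced by $(QA,Qb)$ with $Q$ Haar orthogonal. Its first condition also holds for circulant $A$.

The effect of sampling is carried by the function
\begin{equation}\label{w}
w(z)=z-\sigma^2z^2\int\frac{\lambda\,d\mu(\lambda)}{1-z\lambda}.
\end{equation}
For real $x$ define
\[
v(x)=\inf\Big\{y>0:\ (1-l)\int\frac{d\mu(\lambda)}{|1-(x+\mathrm iy)\lambda|^2}\le1\Big\},
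\]
and put
\[
\mathcal U=\{v>0\}=\Big\{x:\ (1-l)\int\frac{d\mu(\lambda)}{(1-x\lambda)^2}>1\Big\},\qquad
\mathcal O=\Big\{\frac1{w(x+\mathrm iv(x))}:\ x\in\mathcal U\Big\}.
\]

\subsection{The deformed measure}

\begin{lemma}[Biane \cite{Bi}]\label{biane}
Let $\varrho$ be a nonzero finite positive measure with compact support in $\R$. Put $F(z)=z+\int(z-t)^{-1}d\varrho(t)$ and $v_\varrho(x)=\inf\{y>0:\int|x+\mathrm iy-t|^{-2}d\varrho(t)\le1\}$. Then $v_\varrho$ is continuous, and $F$ maps $\{x+\mathrm iy:y>v_\varrho(x)\}$ conformally onto the upper half-plane. This map extends to a homeomorphism of the closures.
\end{lemma}

\begin{lemma}\label{deform}
The set $\mathcal O$ is a nonempty open subset of $(0,\infty)$. For each probability measure $\nu$ on $[\lambda_-,\lambda_+]$, there is a unique compactly supported probability measure $\tilde\nu$ such that
\begin{equation}\label{sub}
\int\frac{d\tilde\nu(\lambda)}{1-w(z)\lambda}=\int\frac{d\nu(\lambda)}{1-z\lambda}\qquad\text{for all small real }z .
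\end{equation}
It has the following properties.
\begin{itemize}
\item[(a)] Its support lies in a compact subset of $(0,\infty)$ that is independent of $\nu$.
\item[(b)] On each compact subset of $\mathcal O$ it has a density, with a positive lower bound independent of $\nu$.
\item[(c)] If $1/\lambda\in\overline{\mathcal U}$ for all $\lambda\in\operatorname{supp}\nu$, then $\operatorname{supp}\tilde\nu=\overline{\mathcal O}$. This condition holds whenever $\operatorname{supp}\nu\subset\operatorname{supp}\mu$.
\end{itemize}
\end{lemma}
\begin{proof}
With $t=1/\lambda$ we have $-z^2\lambda/(1-z\lambda)=z+t+t^2/(z-t)$. Put $\alpha=1+\sigma^2\mu((0,\infty))$, and let $\varrho$ be the image under $\lambda\mapsto1/\lambda$ of the measure $\sigma^2\alpha^{-1}\lambda^{-2}d\mu$ on $(0,\infty)$. Then $w-\alpha F$ is a real constant, and $v=v_\varrho$.

By Lemma~\ref{biane}, $w$ has an inverse $\zeta$ that is analytic in the upper half-plane and continuous on its closure. By Cauchy--Schwarz, $|F(z)-z|^2\le\varrho(\R)$ above the graph of $v$, so $\zeta(y)=y/\alpha+O(1)$. The boundary map $x\mapsto w(x+\mathrm iv(x))$ is therefore an increasing homeomorphism of $\R$. The definition of $\mathcal U$ shows that $v$ vanishes outside a compact subset of $(0,\infty)$. In particular, the boundary map fixes $0$.

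If $v=0$ on an open interval, then $\int(x-t)^{-2}d\varrho(t)\le1$ there. Integrating in $x$ shows that the interval has no $\varrho$-mass. Hence $\operatorname{supp}\varrho\subset\overline{\mathcal U}$. This proves the assertion about $\mathcal O$ and the last sentence of (c).

The function $f(z)=\int(1-z\lambda)^{-1}d\nu$ maps the upper half-plane into itself and is $O(1/|z|)$ at infinity. The same holds for $f\circ\zeta$. By Nevanlinna's representation, $f(\zeta(y))=\int(t-y)^{-1}d\eta(t)$ for a finite positive measure $\eta$.

We now apply Stieltjes inversion. If $x\notin\overline{\mathcal U}$ and $x$ is not the reciprocal of a point of $\operatorname{supp}\nu$, then $f\circ\zeta$ has real continuous boundary values near $w(x)$, so $\eta$ vanishes there. If $x\in\mathcal U$ and $z=x+\mathrm iv(x)$, then at $w(z)$ the measure $\eta$ has density
\[
\frac{\operatorname{Im}f(z)}\pi=\frac{v(x)}\pi\int\frac{\lambda\,d\nu}{|1-z\lambda|^2}\ge\frac{v(x)\lambda_-}{\pi(1+|z|\lambda_+)^2}.
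\]
Let $\tilde\nu$ be the image of $d\eta(t)/t$ under $t\mapsto1/t$. Then \eqref{sub} and (a)--(c) follow, and $z=0$ shows that $\tilde\nu$ has mass one. Since $w'(0)=1$, identity \eqref{sub} determines all moments of $\tilde\nu$, which gives uniqueness.
\end{proof}

We write
\[
\mathcal E_k(\nu)=\min_{p\in\mathcal P_k}\int p^2\,d\tilde\nu
\]
for the squared error of CG on the deformed spectrum. It is positive by (b). Fix $z_0<1/(2\lambda_+)$ so small that $v(z)=0$ and $w(z)>0$ on $(0,z_0)$, and that $|w(z)\lambda|<1/2$ for complex $|z|<z_0$ and all $\lambda$ in the compact set of (a). Then \eqref{sub} holds on $(0,z_0)$.

\subsection{The error curve and the convergence factor}
The norm of the error does not satisfy a closed recursion. We obtain one by measuring the distance from $e_0$ to $V_k$ in a one-parameter family of norms.

\begin{lemma}\label{step}
Let $C$ be a bounded positive semidefinite operator on a real Hilbert space, $V$ a finite-dimensional subspace, and $e\perp V$. For $0<z\|C\|<1$, put $N=(I-zC)^{-1}$, and let $\Pi$ be the $N$-orthogonal projector with kernel $V$. Define
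\[
g=\Pi e,\quad h=z\Pi Ce,\quad G=\|g\|_N^2,\quad E=\|e\|^2,\quad R=\langle e,Ce\rangle .
\]
Then $G=\langle e,(I-zC_V)^{-1}e\rangle$, where $C_V$ is the compression of $C$ to $V^\perp$. If $V$ is enlarged by a vector $Ce+f\notin V$, then the squared $N$-distance from $e$ to the new space is
\begin{equation}\label{upd}
G-\frac{\big(G-E+z\langle g,f\rangle_N\big)^2}{G-E-zR+2z\langle h,f\rangle_N+z^2\|\Pi f\|_N^2}.
\end{equation}
The denominator is zero exactly when $Ce+f\in V$.
\end{lemma}
\begin{proof}
The vector $y=Ng$ lies in $V^\perp$, and $(I-zC)y=g\in e+V$. Hence $(I-zC_V)y=e$ and $G=\langle g,y\rangle=\langle e,y\rangle$.

Next, $zCe=e-N^{-1}e$, and $N^{-1}e$ is $N$-orthogonal to $V$. So $h=g-N^{-1}e$. We have $\langle g,N^{-1}e\rangle_N=\langle g,e\rangle=E$ and $\|N^{-1}e\|_N^2=E-zR$. It follows that
\[
\langle g,h\rangle_N=G-E,\qquad \|h\|_N^2=G-E-zR .
\]
The new squared distance is $G-\langle g,d\rangle_N^2/\|d\|_N^2$, where $d=z\Pi(Ce+f)=h+z\Pi f$. Expanding gives \eqref{upd}.
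\end{proof}

Apply the lemma in the row space of $A$, with $V=V_k$ and $e=e_k$, and denote the resulting quantities by $G_k(z)$, $E_k$ and $R_k$. Then
\begin{equation}\label{nuk}
G_k(z)=\int\frac{d\nu_k(\lambda)}{1-z\lambda}
\end{equation}
for a positive measure $\nu_k$ on $[\lambda_-,\lambda_+]$, with mass $E_k=\|e_k\|^2$ and first moment $R_k=\|r_k\|^2$. Step $k+1$ adds the direction $Ce_k+\sqrt{R_k}\,\phi$, where $\phi=A^T\xi_{k+1}$. So $G_{k+1}(z)$ is given by \eqref{upd} with $f=\sqrt{R_k}\,\phi$. We measure the random fluctuation of this step by
\[
D_k(z)=\frac{|\langle g,\phi\rangle_N|+|\langle h,\phi\rangle_N|}{\|e_k\|}+\Big|\,\|\Pi\phi\|_N^2-\sigma^2\int\frac{\lambda\,d\mu}{1-z\lambda}\Big| .
\]

\begin{lemma}\label{defect}
Let $K=K(m)$ and $\chi=\chi(m)$ satisfy $(K+\log m)\chi=o(m)$. For each $z\in(0,z_0)$,
\[
\max_{k<\min(K,k_\star)}D_k(z)\to0\quad\text{in probability.}
\]
\end{lemma}
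\begin{proof}
Condition on the first $k$ steps, with $k<\min(K,k_\star)$. Write $\xi=\xi_{k+1}$ and $u=u_{k+1}$, and fix $t>0$. Below, $c>0$ depends only on $t$, $l$ and $\lambda_+$.

We have $I\preceq N\preceq2I$, so $\|g\|_N$ and $\|h\|_N$ are at most $\sqrt2\|e_k\|$. By \eqref{subg}, each of the two linear terms in $D_k$ exceeds $t$ with probability at most $2e^{-cm/\chi}$. Next, $\|\phi-\Pi\phi\|_N$ is the maximum of $\langle y,\phi\rangle_N$ over the $N$-unit sphere of $V_k$. A $1/2$-net shows that it exceeds $t$ with probability at most $5^Ke^{-cm/\chi}$.

Since $\|\Pi\phi\|_N^2=\|\phi\|_N^2-\|\phi-\Pi\phi\|_N^2$, it remains to treat
\[
\|\phi\|_N^2=\xi^TQ\xi,\qquad Q=ANA^T=\sum_{j\ge0}z^jM^{j+1}.
\]
Under (U), first replace the selection by independent selection with probability $l$. Rule (U) is this rule conditioned on an event of probability at least $1/(m+1)$, so the replacement costs a factor $m+1$ in the failure probability.

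The entries of $\xi$ are now independent. The mean of $\xi^TQ\xi$ is $\sigma^2\sum_iu_i^2Q_{ii}$ under (U), and $\sigma^2\operatorname{tr}Q/m$ under (D). By (H2) and (H1), respectively, it converges to $\sigma^2\int\lambda(1-z\lambda)^{-1}d\mu$, uniformly in $u$. Moreover $|\xi_i|\le d_i$ for a fixed vector $d$ with $\|d\|=O(1)$ and $\|d\|_\infty^2=O(\chi/m)$. So $Q'=\operatorname{diag}(d)Q\operatorname{diag}(d)$ has $\|Q'\|=O(\chi/m)$ and $\|Q'\|_F^2=O(\chi/m)$. The Hanson--Wright inequality \cite{RV} bounds the probability of a deviation $t$ from the mean by
\[
2\exp\big(-c'\min\{t^2/\|Q'\|_F^2,\ t/\|Q'\|\}\big)\le2e^{-cm/\chi},
\]
where $c'$ is absolute. The total failure probability over all steps is $O(K(5^K+m)e^{-cm/\chi})\to0$.
\end{proof}

\begin{lemma}\label{track}
Fix $L\ge1$. Consider a sequence of realizations and indices $k=k(m)$ for which $\nu_k/E_k$ converges weakly to a measure $\nu'$, and $D_{k+j}(z)\to0$ for all $j<L$ and all rational $z\in(0,z_0)$. Then $E_{k+L}/E_k\to\mathcal E_L(\nu')$.
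\end{lemma}
\begin{proof}
Rescale so that $E_k=1$, and let $\tilde\nu'$ be the deformation of $\nu'$. Apply Lemma~\ref{step} in $L^2(\tilde\nu')$, with $C$ multiplication by $\lambda$, with $V=\operatorname{span}\{\lambda,\dots,\lambda^j\}$, and with $e$ the minimizing polynomial in $\mathcal P_j$. Use $w$ as the parameter and $f=0$, and mark the resulting quantities by tildes. Since $\langle e,\lambda e\rangle>0$ and $e\perp V$, the vector $\lambda e$ extends $V$ to $\operatorname{span}\{\lambda,\dots,\lambda^{j+1}\}$. Thus $\tilde E_j=\mathcal E_j(\nu')$ and
\begin{equation}\label{ric}
\tilde G_{j+1}(w)=\tilde G_j(w)-\frac{(\tilde G_j(w)-\tilde E_j)^2}{\tilde G_j(w)-\tilde E_j-w\tilde R_j},
\end{equation}
with a positive denominator.

We prove by induction on $j\le L$ that $G_{k+j}(z)\to\tilde G_j(w(z))$ for rational $z\in(0,z_0)$. For $j=0$ this follows from \eqref{nuk} and \eqref{sub}. Suppose it holds for $j$. The functions $G_{k+j}$ are analytic and bounded by $2$ on $|z|<z_0$, so by Vitali's theorem they converge locally uniformly. Since $w(z)=z+O(z^2)$, comparing values and derivatives at zero gives
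\[
E_{k+j}\to\tilde E_j,\qquad R_{k+j}\to\tilde R_j .
\]
For $j=L$ this proves the lemma. For $j<L$, use $D_{k+j}(z)\to0$ in \eqref{upd}. The numerator tends to $(\tilde G_j-\tilde E_j)^2$. The denominator tends to
\[
\tilde G_j-\tilde E_j-z\tilde R_j+\sigma^2z^2\tilde R_j\int\frac{\lambda\,d\mu}{1-z\lambda}=\tilde G_j-\tilde E_j-w(z)\tilde R_j>0 .
\]
Comparison with \eqref{ric} completes the induction.
\end{proof}

For rule (U) we must also show that the residuals are flat.

\begin{lemma}\label{flat}
Use rule (U), and fix $k$ and $\eta>0$. With probability tending to one, $u_{i+1}$ is $m^{1-a}$-flat for every $i<k$ such that $\|r_0\|,\dots,\|r_i\|\ge\eta$.
\end{lemma}
\begin{proof}
Stop the run when the residual norm falls below $\eta$. Call a random quantity \emph{small} if it is at most $m^{-a}(\log m)^{O(1)}$ with probability tending to one. We show by induction on $i$ that
\[
\varphi_{i,j}=\max\{\|M^jAy\|_\infty:\ y\in V_i,\ \|y\|\le1\}
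\]
is small for each $j$. For $i=0$ it is zero.

Suppose the claim holds for $i$. We have $r_i=r_0-A(x_i-x_0)$, where $x_i-x_0\in V_i$ has norm at most one. So $\|M^ju_{i+1}\|_\infty$ is small for each $j$, and the case $j=0$ gives the asserted flatness. Apply \eqref{subg} with $\chi=m\|u_{i+1}\|_\infty^2$ and take a union bound over entries. This shows that $\|M^j\xi_{i+1}\|_\infty$ and $|u_{i+1}^T\xi_{i+1}|$ are small. Hence $\|M^js_{i+1}\|_\infty$ is small, and $r_i^Ts_{i+1}\ge\eta/2$ with probability tending to one.

Write a unit vector of $V_{i+1}$ as $y=y'+tA^Ts_{i+1}$ with $y'\in V_i$. Then $e_i^Ty=t\,r_i^Ts_{i+1}$, so $|t|\le2/\eta$. Since $\|s_{i+1}\|\le1/l$, also $\|y'\|=O(1)$. Therefore $\varphi_{i+1,j}=O(\varphi_{i,j}+\|M^{j+1}s_{i+1}\|_\infty)$ is small.
\end{proof}

This proof uses only the boundedness of $\|A\|$ and the second condition in (H2). We can now state the main result.

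\begin{theorem}\label{thmB}
Use rule (D) and assume (H1), or use rule (U) and assume (H1) and (H2).
\begin{itemize}
\item[(i)] For every fixed $k$,
\[
\|x_k-x_\star\|^2\longrightarrow\mathcal E_k(\nu)=\min_{p\in\mathcal P_k}\int p^2\,d\tilde\nu\qquad\text{in probability},
\]
where $\tilde\nu$ is defined by \eqref{w} and \eqref{sub}.
\item[(ii)] If $\mathcal U$ is a finite union of intervals and $\operatorname{supp}\nu\subset\operatorname{supp}\mu$, then
\[
\lim_{k\to\infty}\mathcal E_k(\nu)^{1/(2k)}=\rho:=\lim_{k\to\infty}\Big(\min_{p\in\mathcal P_k}\max_{\overline{\mathcal O}}|p|\Big)^{1/k}.
\]
The factor $\rho$ depends only on $\mu$ and $l$.
\item[(iii)] If $\mathcal U=(z_1,z_2)$ with $z_1\le1/\lambda_+$ and $z_2\ge1/\lambda_-$, then
\[
\rho=\frac{\sqrt{w(z_2)}-\sqrt{w(z_1)}}{\sqrt{w(z_2)}+\sqrt{w(z_1)}} .
\]
If moreover $K\to\infty$ and $(K+\log m)\chi=o(m)$, then for every $\varepsilon>0$,
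\[
\PP\big(k_\star\ge K\ \text{and}\ \big|\,\|x_K-x_\star\|^{1/K}-\rho\,\big|>\varepsilon\big)\to0 .
\]
Under (D) we also have $\PP(k_\star\ge K)\to1$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We use induction on $k$, the case $k=0$ being trivial. Suppose the claim holds for all $i<k$. Since $\|r_i\|^2\ge\lambda_-E_i$ and $\mathcal E_i(\nu)>0$, these residual norms exceed a fixed $\eta>0$ with probability tending to one. Hence $\PP(k_\star\ge k)\to1$, where under (U) we take $\chi=m^{1-a}$ and use Lemma~\ref{flat}.

By Lemma~\ref{defect}, every subsequence has a further subsequence along which, almost surely, $D_i(z)\to0$ for all $i<k$ and all rational $z\in(0,z_0)$. Lemma~\ref{track}, started at index zero, gives $E_k\to\mathcal E_k(\nu)$ along it. This proves convergence in probability.

(ii) Put $b_k=\min_{p\in\mathcal P_k}\max_{\overline{\mathcal O}}p^2$. This sequence is submultiplicative, so $\rho=\lim b_k^{1/(2k)}$ exists. By Lemma~\ref{deform}(c), $\mathcal E_k(\nu)\le b_k$.

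Let $I$ be one of the finitely many intervals of $\mathcal O$, and let $I'$ be the concentric closed interval of length $(1-\delta)|I|$. The extremal property of the Chebyshev polynomial $\mathsf T_k$, followed by expansion in Legendre polynomials on $I'$, gives
\[
\max_{\overline I}p^2\le \mathsf T_k\Big(\frac1{1-\delta}\Big)^2\,\frac{(k+1)^2}{|I'|}\int_{I'}p^2\,d\lambda\qquad(\deg p\le k).
\]
By Lemma~\ref{deform}(b), it follows that
\[
\mathcal E_k(\nu)\ge c_\delta\,b_k\,(k+1)^{-2}\,\mathsf T_k\big(1/(1-\delta)\big)^{-2},
\]
with $c_\delta>0$ independent of $\nu$. Let $a_k$ be the supremum of the right-hand side over $\delta\in(0,1)$. Letting $k\to\infty$ and then $\delta\to0$, we obtain
\begin{equation}\label{unif}
0<a_k\le\mathcal E_k(\nu)\le b_k,\qquad \lim a_k^{1/(2k)}=\lim b_k^{1/(2k)}=\rho .
\end{equation}

(iii) Here $\overline{\mathcal O}=[1/w(z_2),1/w(z_1)]$, so the formula for $\rho$ is the Chebyshev factor of an interval. Lemma~\ref{deform}(c) now applies to every probability measure on $[\lambda_-,\lambda_+]$, and hence so does \eqref{unif}.

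Fix $L$. We claim that, with probability tending to one,
\begin{equation}\label{window}
a_L/2\le E_{k+L}/E_k\le2b_L\qquad\text{whenever }k+L\le\min(K,k_\star).
\end{equation}
Suppose instead that \eqref{window} fails with probability bounded below along a subsequence. By Lemma~\ref{defect} and a diagonal choice, we can pass to a further subsequence and select realizations and violating indices $k$ such that $D_{k+j}(z)\to0$ for all $j<L$ and all rational $z\in(0,z_0)$. By compactness we may assume that $\nu_k/E_k$ converges. Lemma~\ref{track} and \eqref{unif} then give a contradiction.

The case $L=1$ shows that every single-step ratio lies in $[a_1/2,1]$. Under (D) this excludes termination before step $K$. On $\{k_\star\ge K\}$, write $E_K$ as a product of $\lfloor K/L\rfloor$ ratios of the form \eqref{window} and fewer than $L$ single-step ratios. Take $2K$th roots, let $m\to\infty$, and then let $L\to\infty$.
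\end{proof}

\begin{remark}
The hypothesis on $\mathcal U$ in (iii) holds whenever $\mu$ has a positive continuous density on $(\lambda_-,\lambda_+)$. The integral defining $\mathcal U$ is then infinite on $(1/\lambda_+,1/\lambda_-)$ and monotone on each side of this interval.
\end{remark}

\section{Numerical examples}\label{sec4}
We evaluate the limit law for Gaussian matrices and compare it with published iteration counts. No new experiments were run.

\begin{example}\label{ex1}
Let $A$ have independent $N(0,1/\max(m,n))$ entries, and let $m/n$ converge, with $\min(m,n)/\max(m,n)\to d\in(0,1)$. Let $e_0$ be uniformly distributed on the unit sphere of the row space. Then (H1) holds almost surely, and so does (H2) by rotation invariance. Here $\nu$ is the Marchenko--Pastur law with ratio $d$, and $\mu=\theta\nu+(1-\theta)\delta_0$, where $\theta=1$ for wide and $\theta=d$ for tall matrices. We claim that
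\begin{equation}\label{closed}
\mathcal E_k(\nu)=\frac{(1-d)\rho^{2k}}{1-d\rho^{2k}},\qquad
\rho^2=\begin{cases}1-l(1-d),&m<n,\\[2pt] d/(d+l(1-d)),&m>n.\end{cases}
\end{equation}

To prove this, put $\beta=\theta\sigma^2$ and $\psi=\int z\lambda(1-z\lambda)^{-1}d\nu$. The Marchenko--Pastur equation reads $\psi=z(1+\psi)(1+d\psi)$, and $w=z(1-\beta\psi)$. Dropping the tildes, we show by induction that
\[
G_k-E_k=\frac{R_k\psi}{1+\alpha_k\psi},\qquad \alpha_k=d(1-E_k),\qquad R_k=(1-\alpha_k)E_k .
\]
This holds for $k=0$ by \eqref{sub}. With $q_k=1+\beta+dE_k$, recursion \eqref{ric} becomes
\[
\frac1{E_k-G_{k+1}}=\frac1{wR_k}-\frac1{G_k-E_k}=\frac{q_k+(d+\beta\alpha_k)\psi}{R_k(1-\beta\psi)} .
\]
Setting $\psi=0$ gives $E_{k+1}=E_k-R_k/q_k=(d+\beta)E_k/q_k$. Hence $G_{k+1}-E_{k+1}$ has the stated form, with
\[
\alpha_{k+1}=\frac{d+\beta\alpha_k}{q_k}=d(1-E_{k+1}),\qquad R_{k+1}=\frac{(\alpha_{k+1}+\beta)R_k}{q_k}=(1-\alpha_{k+1})E_{k+1}.
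\]
The recursion for $1/E_k$ is affine. Its solution is \eqref{closed}, with $\rho^2=(d+\beta)/(1+\beta)$.

Under (U), the asymptotic number of rows read per digit is proportional to $l/\ln(1/\rho^2)$. For tall matrices $\ln(1/\rho^2)=\ln(1+l(1-d)/d)$ is strictly concave in $l$, so a smaller sample is always cheaper in this measure. For wide matrices $\ln(1/\rho^2)=-\ln(1-l(1-d))$ is strictly convex, so the method without sampling is always cheaper. For a wide matrix with $d=l=1/2$ the true factor is $\rho^2=0.75$, whereas $1-l/\kappa^2\approx0.9996$.
\end{example}

\begin{example}
Tables 1 and 2 of \cite{XLN} report the iterations that RPLSS-GK with $l=1/2$ needs to reach $\|e_k\|<10^{-6}$ on sparse random systems. Table~\ref{tab} compares them with \eqref{closed}. We take $\|e_0\|^2=\min(m,n)$, as for $x_0=0$ and a standard normal vector projected onto the row space. No parameter is fitted.

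Six of the eight counts agree to within ten percent, and the other two are below the prediction. The test matrices are sparse with unreported density, so Example~\ref{ex1} does not cover them and the comparison is only indicative.

\begin{table}[h]
\centering
\caption{Predicted and reported iteration counts for $l=1/2$.}\label{tab}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$m\times n$ & \eqref{closed} & \cite{XLN} & $m\times n$ & \eqref{closed} & \cite{XLN}\\ \hline
$20000\times5000$ & 40 & 17 & $5000\times10000$ & 124 & 127\\
$300000\times40000$ & 27 & 29 & $50000\times100000$ & 132 & 143\\
$600000\times50000$ & 21 & 22 & $100000\times250000$ & 109 & 112\\
$1000000\times100000$ & 23 & 18 & $200000\times500000$ & 111 & 112\\ \hline
\end{tabular}
\end{table}
\end{example}

\section{Conclusions}\label{sec5}
We have shown that RPLSS remains a conjugate gradient method under row sampling.
\begin{itemize}
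\item In finite dimensions, the random masks of a run act together as one fixed preconditioner of bounded condition number. The polynomial bounds for CG and termination within $\operatorname{rank}A$ steps follow.
\item In high dimensions, sampling acts as the change of variable \eqref{w} in the CG recursion. This determines the error curve and the convergence factor.
\end{itemize}
For uniform sampling, flatness of the residuals has been proved only for a fixed number of steps. The statements about longer runs hold up to the first residual that is not flat, and it is open how long flatness persists. The constant $c_0$ and the power $l^4$ in Theorem~\ref{thmA} have not been optimized, and rounding errors are not covered.

\end{document}
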